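# Large-Scale Multiple Testing for Matrix-Valued Data: Unknown Double Dependency Can Be Made Known

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-sample multiple testing with $p\times q$ matrix normal data, $p\ge q$, the row and column covariance matrices are unknown, whereas the sharpest tools for false discovery inference require a known covariance. We show that the first problem reduces to the second. From the within-group residuals we construct a noise matrix and add it to the difference of the sample means. Up to total variation error $\eta$, the result is matrix normal with the original mean and a known covariance, which is at most $1+\epsilon$ times the true one. The mean and the two positive definite covariance matrices are arbitrary. The construction needs $O\{(p/q)\epsilon^{-2}\log(p/\eta)\}$ subjects, which is optimal up to the logarithm. For square matrices this is logarithmic in the number of hypotheses. Consequently, every known-covariance guarantee for approximating or controlling the false discovery proportion extends to unknown double dependency in finite samples. Moreover, a single procedure controls the false discovery rate and, at every pair of covariance matrices, has essentially the power of the best oracle that knows them and has slightly fewer subjects. Without the matrix structure, this requires order $pq$ subjects.

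**Keywords:** matrix normal distribution, false discovery proportion, oracle power, Kronecker covariance, comparison of experiments.

## 1 Introduction

In electroencephalography (EEG), brain imaging and related studies, each subject contributes a matrix, and two groups are compared at every entry. There are far more hypotheses than subjects, and the tests are correlated along both rows and columns. This double dependency complicates error control. It is also a source of power, since the noise at one entry can be predicted from the others.

Han, Sarkar and Zhang (2021) modelled such data as matrix normal. They set out to capture the double dependency without restricting it, and thereby to improve on methods that vectorize the data. Their noodle and sandwich methods extend the principal factor approximation of Fan, Han and Gu (2012) and Fan and Han (2017) for the false discovery proportion (FDP). Their theorems require eigenvalue gaps of the order of the dimension. With group sizes $n,m$ and about $(pq)^{1-\zeta}$ rejections, their error bounds contain the term $(pq)^\zeta(n+m)^{-1/2}$, and power is not analysed. This leaves a basic question: how many subjects are needed to use an arbitrary unknown double dependency as if it were known?

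Much can be done when the covariance is known. Fithian and Lei (2022) control the false discovery rate (FDR) in finite samples, and Heller and Rosset (2021) derive optimal procedures for dependent two-group models. Less is available when it is unknown. The Benjamini–Hochberg procedure can fail for correlated two-sided Gaussian tests (Dobriban 2026), and the correction of Benjamini and Yekutieli (2001) uses only marginal p-values. Ghosh and Sarkar (2026) handle an unknown covariance through an independent Wishart matrix, which for vectorized data is singular unless $n+m>pq$. For matrix data, Allen and Tibshirani (2012) and Hornstein et al. (2019) decorrelate with regularized estimates.

Better estimation alone does not settle the question. A Kronecker covariance can be estimated in relative operator norm from about $p/q$ observations, up to logarithms (Franks et al. 2021; see also He and Cheng 2026). But replacing the truth by an estimate in an arbitrary procedure calls for accuracy in total variation, and that takes order $p^2$ observations (Franks et al. 2021).

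In this paper we adjust the statistic to fit the estimate. We add noise that raises its unknown covariance to a slightly larger known one. We prove that this can be done in total variation with about $(p/q)\log p$ subjects. The reduction does not involve the mean, so it applies to every signal configuration, error criterion and testing procedure.

The closest precedent is sample amplification (Axelrod et al. 2022), where simulation is also cheaper than learning. For an unknown covariance, it needs a sample size of the order of the dimension. Dharamshi et al. (2024) study the related obstacle that an unknown covariance poses for splitting a Gaussian observation. Our construction is in the spirit of a Bernoulli factory (Nacu and Peres 2005). It uses Maurey's device of completing a martingale to a Gaussian vector (see Eldan and Lehec 2014; Eldan, Mikulincer and Zhai 2020), and a norm on power series similar to those of Guionnet and Shlyakhtenko (2014). The new ingredient is a recursion that preserves Gaussianity while removing the unknown parameter at a geometric rate.

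Section 2 presents the method, its consequences for multiple testing, and lower bounds. Section 3 discusses extensions and limitations. Proofs are given in the Appendix.

## 2 Main Results

We use the following notation.

- For a matrix $x$, $\|x\|$, $\|x\|_F$ and $\|x\|_s$ are the operator, Frobenius and Schatten $s$-norms. For a $p\times p$ matrix, $\tau(x)=\operatorname{tr}(x)/p$.
- An *operator* is a linear map between matrix spaces. Its adjoint $\mathcal A^\top$, its norm $\|\mathcal A\|$ and the order $\preceq$ refer to the inner product $\langle x,y\rangle=\operatorname{tr}(x^\top y)$. We identify $V\otimes U$ with the operator $x\mapsto UxV$.
- $G,G_*,G_0,G_1,\dots$ are independent matrices of independent $\mathcal N(0,1)$ entries, independent of the data.
- $C$ and $c$ are positive absolute constants that may change from line to line.

### 2.1 Basic Setup

We observe independent $p\times q$ matrices $Y_1,\dots,Y_n\sim\mathcal{MN}(\mu_y,U,V)$ and $Z_1,\dots,Z_m\sim\mathcal{MN}(\mu_z,U,V)$, with $U$ and $V$ positive definite and unknown. After transposing if necessary, $p\ge q$. Put
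$$
X=\sqrt{\tfrac{nm}{n+m}}\,(\bar Y-\bar Z),\qquad \mu=\sqrt{\tfrac{nm}{n+m}}\,(\mu_y-\mu_z),\qquad \Sigma=V\otimes U .
$$
Then $X\sim\mathcal N(\mu,\Sigma)$. Orthonormal within-group contrasts give $\nu=n+m-2$ independent *residuals* with law $\mathcal N(0,\Sigma)$, independent of $X$.

The hypotheses are $H_{0,ij}:\mu_{ij}=0$. The FDP of a rejection set is the fraction of its members that are true nulls, with $0/0=0$, and the FDR is its expectation. Throughout,
$$
0<\epsilon\le1,\qquad e^{-p}\le\eta\le\tfrac12,\qquad L=\log(8p/\eta).
$$

### 2.2 Top-Up Method

We want to compute from the residuals a covariance $\widetilde\Sigma$ slightly above $\Sigma$, together with a matrix $W$ whose conditional law is $\mathcal N(0,\widetilde\Sigma-\Sigma)$. The difficulty is that this law involves $\Sigma$ with a negative sign. We first treat $p=q$.

For a $2p\times2p$ matrix $h$, let $h_1,h_2$ be the symmetric parts of its two diagonal blocks. Define
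$$
\Sigma(h)x=\frac{(I+h_1)\,x\,(I+h_2)}{1+\tau(h_1)},\qquad h^\star=\operatorname{diag}\{\tau(V)U,\ \tau(U)V\}-I. \tag{1}
$$
Then $\Sigma(h^\star)=\Sigma$. A preliminary change of coordinates makes $h^\star$ small.

**Proposition 1.** *Let $p=q$ and $0<\delta\le1/10$. From $C(L+\delta^{-2})$ residuals one can compute invertible matrices $A,B$ such that, with probability at least $1-\eta/2$, the parameter (1) of the pair $(AUA^\top,BVB^\top)$ satisfies $\|h^\star\|\le4\delta$.*

The main step works with formal power series in $h$, which can be manipulated without knowing $h^\star$. For a matrix-valued series $F$, define the operator-valued series $\partial F(h)=\int_0^1F'(sh)\,ds$, term by term. It satisfies
$$
F(h)=F(0)+\partial F(h)\,h. \tag{2}
$$
Also let
$$
\mathcal J_e\,y=\operatorname{diag}(ye^\top+ey^\top,\ y^\top e+e^\top y),
$$
which is the derivative of the map $e\mapsto\operatorname{diag}(ee^\top,e^\top e)$.

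Let $K$ be a large absolute constant and $\lambda\ge2$ a tuning parameter. Set
$$
\rho=\frac{\epsilon}{24},\qquad c_l=8\rho\lambda^{-2l},\qquad b=\Big\lceil\frac{2K^4\lambda^2}{\rho^2}\Big\rceil,\qquad \omega=\frac{\eta}{K^2p},
$$
$$
T=\lceil\log_\lambda(1/\omega)\rceil,\qquad r=\lceil\log_2(1/\omega)\rceil,\qquad M=16^r .
$$
Let $P(z)$ be the Taylor polynomial of $\sqrt{1-z}$ at zero of degree $r$. Start from
$$
F_0(h)=\sqrt{c_0}\;P\big(\{\Sigma(h)-I\}/c_0\big)\,G_0 .
$$
In round $l=1,\dots,T$, take $b$ unused residuals $E_1,\dots,E_b$. Generate $p\times p$ matrices $\beta_1(t),\dots,\beta_b(t)$ of fresh independent standard Brownian bridges on $[0,1]$, and form
$$
\widehat h_l=\frac1{bp}\sum_{k=1}^b\operatorname{diag}(E_kE_k^\top,E_k^\top E_k)-I,\qquad e_k(t,h)=tE_k+\Sigma(h)^{1/2}\beta_k(t),
$$
$$
Q_l(h)=\frac1{(bp)^2M}\sum_{k=1}^b\sum_{j=1}^M\mathcal J_{e_k(j/M,h)}\,\Sigma(h)\,\mathcal J_{e_k(j/M,h)}^\top . \tag{3}
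$$
Here $\Sigma(h)^{1/2}$ is the binomial series in $\Sigma(h)-I$. With $\mathcal L_l=\partial F_{l-1}$ and $S_l=\mathcal L_lQ_l\mathcal L_l^\top$, update
$$
F_l(h)=F_{l-1}(0)+\mathcal L_l(h)\,\widehat h_l+\sqrt{c_l}\;P\big(S_l(h)/c_l\big)\,G_l . \tag{4}
$$
The output is
$$
W_0=F_T(0)+\sqrt{c_*}\,G_*,\qquad c_*=2c_0-\sum_{l=0}^Tc_l .
$$

The idea is as follows. The matrix $F_0(h^\star)$ is noise of the kind we want, but it cannot be evaluated. The first two terms of (4) replace one factor $h$ in (2) by an unbiased estimate. At $h^\star$, the resulting error is the endpoint of a martingale, and the last term of (4) completes it to white noise of known variance $c_l$. That term again depends on $h$, but more weakly. After $T$ rounds, the dependence is so weak that we can set $h=0$.

**Proposition 2.** *If $p=q$ and $\|h^\star\|\le\rho/(4\lambda)$, then $\|\Sigma-I\|\le4\rho$, and the law of $W_0$ is within total variation distance $\eta/2$ of $\mathcal N\{0,(1+16\rho)I-\Sigma\}$.*

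For general $U$ and $V$, apply Proposition 1 with $\delta=\rho/(16\lambda)$. Run the recursion on the remaining residuals, transformed to $AE_kB^\top$, and return
$$
\widetilde U=(1+16\rho)(A^\top A)^{-1},\qquad \widetilde V=(B^\top B)^{-1},\qquad W=A^{-1}W_0B^{-\top}. \tag{5}
$$
If $p>q$, first form square residuals by placing $\lceil p/q\rceil$ residuals side by side and keeping the first $p$ columns. At the end, keep the first $q$ columns of $W$ and the leading $q\times q$ block of $\widetilde V$. In both cases, put $\widetilde\Sigma=\widetilde V\otimes\widetilde U$ and $\widetilde X=X+W$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If*
$$
n+m-2\ \ge\ C\,\frac pq\,\frac{L}{\epsilon^2}, \tag{6}
$$
*then the method with $\lambda=2$ satisfies, for all $\mu$ and all positive definite $U,V$,*
$$
\Pr\{\Sigma\preceq\widetilde\Sigma\preceq(1+\epsilon)\Sigma\}\ge1-\eta, \tag{7}
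$$
$$
d_{\rm TV}\big\{(\widetilde\Sigma,\ \widetilde X),\ (\widetilde\Sigma,\ \mu+\widetilde\Sigma^{1/2}G)\big\}\le\eta . \tag{8}
$$
*If (6) holds with $L^2$ in place of $L$, the same conclusions hold for $\lambda=2\sqrt L$. The output can then be computed with a number of arithmetic operations, square roots and normal draws polynomial in $p$, $1/\epsilon$ and $1/\eta$.*

Statement (8) concerns the joint law of all $pq$ test statistics. It needs no eigengap, factor structure, sparsity or bound on condition numbers. When $p\asymp q$ and $\epsilon$ is fixed, $O(\log p)$ subjects make $\eta$ smaller than any fixed power of $1/p$, although the covariance has order $p^2$ free parameters.

We call this the top-up method because it fills noise of unknown level up to a known mark.

### 2.3 False Discovery Inference and Oracle Power

Theorem 1 transfers any guarantee stated for a known covariance.

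**Corollary 1.** *Assume (6). Let $\mu$ be fixed, or drawn from any prior independently of the noise. For every measurable $\ell$ with values in $[0,1]$,*
$$
\mathrm E\,\ell(\mu,\widetilde X,\widetilde\Sigma)\le 2\eta+\sup_S\ \mathrm E\,\ell(\mu,\ \mu+S^{1/2}G,\ S),
$$
*where $S$ ranges over Kronecker products with $\Sigma\preceq S\preceq(1+\epsilon)\Sigma$.*

Here are three applications. In each, the rejections are computed from $(\widetilde X,\widetilde\Sigma)$.

- **FDP approximation.** Take $\ell=\mathbf 1\{|\widehat{\rm FDP}-{\rm FDP}|>u\}$. A known-covariance error bound for principal factor approximation, or any other approximation, holds with the same $u$ and an extra failure probability $2\eta$. No term for estimated eigenvectors or variances appears, however few the rejections.
- **FDR control.** The dependence-adjusted Benjamini–Hochberg procedure of Fithian and Lei (2022) has FDR at most $\alpha$ for two-sided Gaussian tests with any mean and any known positive definite covariance. Applied to $(\widetilde X,\widetilde\Sigma)$, it has FDR at most $\alpha+2\eta$ for all $\mu,U,V$.
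- **Intervals for the realized FDP.** Suppose $\mu$ has a given prior. An interval of posterior probability $1-\alpha$ for the FDP, computed as if $\widetilde X\sim\mathcal N(\mu,\widetilde\Sigma)$, has coverage at least $1-\alpha-2\eta$ for all $U,V$.

We next consider power. Let $f(\mathcal R,\mu)$ and $g(\mathcal R,\mu)$, with values in $[0,1]$, measure the error and the gain of a rejection set $\mathcal R$, where $f(\emptyset,\mu)=0$. For example, $f$ may be the FDP or the indicator that it exceeds a tolerance, and $g$ may be the fraction of signals found. Let $\mathcal P$ and $\mathcal Q$ be any nonempty families of distributions for $\mu$. For $0<\alpha<1$ and positive definite $S$, define
$$
{\rm Pow}(S)=\sup\Big\{\inf_{\pi\in\mathcal Q}\mathrm E_\pi\, g\ :\ \sup_{\pi\in\mathcal P}\mathrm E_\pi f\le\alpha\Big\}.
$$
The supremum is over all randomized procedures that know $S$ and observe one draw from $\mathcal N(\mu,S)$. Point masses in $\mathcal P$ give frequentist error control. Taking $\mathcal P=\mathcal Q=\{\pi\}$ gives the Bayes oracle for a two-group prior, or for a prior with clustered signals.

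**Theorem 2.** *Assume (6), with a larger absolute constant. There is a procedure, not depending on $U$ or $V$, such that for all positive definite $U,V$,*
$$
\sup_{\pi\in\mathcal P}\mathrm E_\pi f\le\alpha,\qquad \inf_{\pi\in\mathcal Q}\mathrm E_\pi\, g\ \ge\ {\rm Pow}\{(1+\epsilon)\Sigma\}-\frac{4\eta}{\alpha}.
$$

No valid procedure exceeds ${\rm Pow}(\Sigma)$, because the oracle can simulate the rest of the data. Multiplying $\Sigma$ by $1+\epsilon$ is equivalent to dividing both group sizes by $1+\epsilon$. Thus, apart from the term $4\eta/\alpha$, not knowing the double dependency costs at most
$$
O\big\{\sqrt{(n+m)(p/q)L}\big\}
$$
subjects. This holds at each $(U,V)$, and not only in the worst case.

### 2.4 Lower Bounds

The rate in (6) is optimal up to the factor $L$, even if one covariance matrix is known.

**Theorem 3.** *Let $p\ge2$ and $V=I$.*

*(a) Let $\eta\le\epsilon\le1/40$. Suppose a randomized function $(\widetilde\Sigma,W)$ of the residuals satisfies (8) with $\widetilde X=X+W$, and $\Pr\{\widetilde\Sigma\preceq(1+\epsilon)\Sigma\}\ge1-\eta$, for all $U$. Then*
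$$
n+m-2>\frac{p-1}{6400\,q\,\epsilon^2}.
$$

*(b) Suppose $\gamma=(n+m)q/(p-1)\le1/2$, and fix any $\Lambda\ge1$. Let $f$ be the FDP and $g$ the fraction of signals found. Let $\mathcal P$ consist of the point masses on $\{0,\sqrt\gamma\}^{p\times q}$, and $\mathcal Q$ of those with exactly one signal. Every procedure with FDR at most $\alpha$ on $\mathcal P$ for all $U$ has power at most $\alpha+3\sqrt\gamma$ at some $U$ for which ${\rm Pow}(\Lambda\Sigma)\ge1-\alpha$.*

Part (b) shows that, when $n+m\ll p/q$, Theorem 2 fails even against an oracle with an arbitrarily inflated covariance.

The model with an unstructured covariance is the case of a $pq\times1$ matrix. In that model, part (b) shows that oracle power requires order $pq$ subjects. The matrix structure therefore reduces the required sample size by a factor of $q^2$, up to a logarithm.

## 3 Discussion

Theorem 1 uses only a Gaussian statistic and independent residuals with the same covariance. It can therefore be applied to each group separately when the groups have different Kronecker covariances. It also permits data splitting: the matrices $\widetilde X\pm\widetilde\Sigma^{1/2}G$ are independent given $\widetilde\Sigma$, up to total variation error $\eta$.

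The results are theoretical. The method is randomized and relies on matrix normality. Its constants and the degree of its polynomial running time have not been optimized, and we make no claim about its numerical performance on EEG data. Theorem 2 calls the oracle procedure, which may itself be hard to compute. We do not know whether the factor $L$ in (6) can be removed.

## 4 Appendix

**Lemma 1.** *Let $E_1,\dots,E_b$ be independent $i\times j$ matrices with law $\mathcal{MN}(0,U,V)$, where $V$ has condition number at most 3. Put $\widehat U=(bj)^{-1}\sum_kE_kE_k^\top$. If $0<\delta\le1$, $u>0$ and $bj\ge C(i+u)/\delta^2$, then with probability at least $1-e^{-u}$,*
$$
(1-\delta)\,\mathrm E\widehat U\preceq\widehat U\preceq(1+\delta)\,\mathrm E\widehat U .
$$

*Proof.* Normalize so that $\mathrm E\widehat U=I$. For a unit vector $v$, $v^\top\widehat Uv$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to one and are at most $3/(bj)$. By Bernstein's inequality, this sum differs from one by more than $\delta/2$ with probability at most $2e^{-cbj\delta^2}$. Take a union bound over a $1/4$-net of the sphere with at most $9^i$ points. ∎

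**Lemma 2** (martingale completion). *Let $(N_t)_{0\le t\le1}$ be a continuous martingale in a Euclidean space, with $N_0=0$ and quadratic variation operator $\langle N\rangle_t$. Let $G$ be an independent standard Gaussian vector. For $a>0$, put $\sigma=1\wedge\inf\{t:\|\langle N\rangle_t\|\ge a\}$. Then*
$$
\xi=N_\sigma+(aI-\langle N\rangle_\sigma)^{1/2}G\sim\mathcal N(0,aI),
$$
*and $\sigma=1$ whenever $\|\langle N\rangle_1\|<a$.*

*Proof.* Integrating over $G$ gives
$$
\mathrm Ee^{i\langle u,\xi\rangle}=e^{-a\langle u,u\rangle/2}\,\mathrm E\exp\{i\langle u,N_\sigma\rangle+\tfrac12\langle u,\langle N\rangle_\sigma u\rangle\}.
$$
The last expectation equals one, because the stopped exponential local martingale is bounded. The final assertion holds because $\langle N\rangle_t$ is increasing. ∎

We next define a norm on power series. All arguments of the multilinear forms below are $p\times p$ or $2p\times2p$ matrices. For a $k$-linear form $\phi$, let $|\phi|$ be the least constant such that
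$$
|\phi(x_1,\dots,x_k)|\le|\phi|\prod_{i}\|x_i\|_{s_i}\quad\text{whenever } s_i\in[1,\infty],\ \sum_i s_i^{-1}=1 .
$$
Write a series as $F(h)=\sum_{k\ge0}F^{[k]}(h,\dots,h)$, with $F^{[k]}$ symmetric and $k$-linear. Through the inner product, $F^{[k]}$ is a $(k+1)$-linear form if $F$ is matrix-valued, and a $(k+2)$-linear form if $F$ is operator-valued. Put
$$
[\![F]\!]=\sum_{k\ge0}|F^{[k]}|\rho^k .
$$
The series of each type with finite norm form a Banach space.

**Lemma 3.** *Let $\mathcal A$ be an operator-valued series, and let $\rho\le1/24$.*

*(a) A constant matrix $x$ has $[\![x]\!]=\|x\|$, and the identity operator has norm one. Also $[\![\mathcal A^\top]\!]=[\![\mathcal A]\!]$, and $[\![\mathcal AF]\!]\le[\![\mathcal A]\!][\![F]\!]$ for matrix- or operator-valued $F$.*

*(b) If $[\![F]\!]<\infty$ and $\|h\|\le\rho$, then $F(h)$ converges absolutely and $\|F(h)\|\le[\![F]\!]$.*

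*(c) For matrix-valued $F$, $[\![\partial F]\!]=[\![F-F(0)]\!]/\rho$ and $[\![\mathcal J_F]\!]\le4[\![F]\!]$.*

*(d) $[\![\Sigma(\cdot)-I]\!]\le4\rho$ and $[\![\Sigma(\cdot)^{1/2}]\!]\le2$.*

*Proof.* Permuting the arguments of a form preserves $|\cdot|$, so symmetrizing does not increase it.

Consider two forms $\phi(x,z)=\langle u(x),z\rangle$ and $\psi(y,z)=\langle v(y),z\rangle$, where $x$ and $y$ are lists of matrices. Join them along $z$ to obtain the form $\langle u(x),v(y)\rangle$. Given admissible exponents for $(x,y)$, let $1/s$ be the sum of the reciprocal exponents of $x$, and let $s'$ be conjugate to $s$. Schatten duality gives
$$
\|u(x)\|_s\le|\phi|\prod_i\|x_i\|_{s_i},\qquad \|v(y)\|_{s'}\le|\psi|\prod_j\|y_j\|_{s_j}.
$$
Hence the joined form has norm at most $|\phi||\psi|$. Summing over degrees proves the product bound in (a). The other claims in (a) follow from duality and permutation invariance.

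For (b), give every $h$ the exponent $\infty$. Give the remaining arguments the exponent $1$ in the matrix case and the exponents $(2,2)$ in the operator case.

For (c), note that $\partial F(h)x=\sum_{k\ge1}F^{[k]}(x,h,\dots,h)$. The form $\langle z,\mathcal J_ey\rangle$ is a sum of four traces of products. Taking a block does not increase a Schatten norm, so Hölder's inequality bounds the norm of this form by 4. Now join it with the coefficients of $F$ along $e$.

For (d), the forms $\langle z,h_1x\rangle$ and $\langle z,xh_2\rangle$ have norm at most one. So does $\tau(h_1)\langle z,x\rangle$: if $h$ has exponent $s$, then
$$
|\tau(h_1)|\le p^{-1/s}\|h\|_s,\qquad |\langle z,x\rangle|\le p^{1/s}\|z\|_{s_z}\|x\|_{s_x}.
$$
Therefore $[\![\Sigma(\cdot)-I]\!]\le(1+\rho)^2/(1-\rho)-1\le4\rho$. The last bound follows because the absolute values of the binomial coefficients $\binom{1/2}{j}$ sum to 2. ∎

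**Proof of Proposition 1:**

Let $U_{[j]},V_{[j]}$ be the leading $j\times j$ blocks. We construct $A_j,B_j$ such that $A_jU_{[j]}A_j^\top$ and $B_jV_{[j]}B_j^\top$ have condition number at most 3. For $j=1$, take $A_1=B_1=1$.

Given $A_j$ and $B_j$, put $j'=\min(2j,p)$. Take the leading $j'\times j$ blocks of $C(1+L/j)$ fresh residuals, and multiply them on the right by $B_j^\top$. Apply Lemma 1 with $\delta=1/2$ and $u=L$. The inverse Cholesky factor of $\widehat U$ is then a valid $A_{j'}$. Obtain $B_{j'}$ in the same way from transposes. Reaching $j=p$ uses $C(\log p+L)\le CL$ residuals.

Since $L\le4p$, two further batches of size $C\delta^{-2}$ allow Lemma 1 to be applied with accuracy $\delta$ and $u=L$. The first batch, multiplied by $B_p^\top$, gives $A$ such that $AUA^\top$ has condition number at most $(1+\delta)/(1-\delta)$. From the second batch, average $p^{-1}(AE_k)^\top(AE_k)$, which has mean $\tau(AUA^\top)V$. Let $B$ be the inverse Cholesky factor of this average.

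The eigenvalues of $I+h_2^\star=\tau(AUA^\top)BVB^\top$ then lie in $[(1+\delta)^{-1},(1-\delta)^{-1}]$. Since
$$
I+h_1^\star=\tau(I+h_2^\star)\,\frac{AUA^\top}{\tau(AUA^\top)},
$$
its eigenvalues lie between $(1-\delta)/(1+\delta)^2$ and $(1+\delta)/(1-\delta)^2$. Thus $\|h^\star\|\le4\delta$.

Lemma 1 was used at most $4p$ times, so the total failure probability is at most $4pe^{-L}=\eta/2$. ∎

**Proof of Proposition 2:**

The bound $\|\Sigma-I\|\le4\rho$ follows from Lemma 3(b,d). In this proof, $C$ and $c$ do not depend on $K$. The binomial series gives
$$
[\![P(\mathcal A)-I]\!]\le\tfrac12\quad\text{if }[\![\mathcal A]\!]\le\tfrac12, \tag{9}
$$
$$
\|P(\mathcal A)-(I-\mathcal A)^{1/2}\|\le2^{-r}\le\omega\quad\text{if }\mathcal A=\mathcal A^\top,\ \|\mathcal A\|\le\tfrac12. \tag{10}
$$

*Step 1: a good event.* Put $B_k(t)=e_k(t,h^\star)$. These are independent centered Gaussian processes with covariance
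$$
st\,\Sigma+(s\wedge t-st)\Sigma=(s\wedge t)\Sigma.
$$
They are therefore Brownian motions, and $B_k(1)=E_k$. Define
$$
\bar Q_l=\frac1{(bp)^2}\sum_{k=1}^b\int_0^1\mathcal J_{B_k(t)}\Sigma\,\mathcal J_{B_k(t)}^\top\,dt,\qquad \Delta_l=bp\,\|Q_l(h^\star)-\bar Q_l\| .
$$
Let $\Omega_l$ be the event that $\|G_0\|\le K\sqrt p$ and that, for $1\le i\le l$,
$$
\|G_i\|\le K\sqrt p,\qquad \|\widehat h_i\|\le\frac{\rho}{2\lambda},\qquad [\![Q_i]\!]\le\frac{K^2}{bp},\qquad \Delta_i\le2^{-r}. \tag{11}
$$
We bound the failure probability of each inequality, for large $K$.

The first fails with probability at most $e^{-cK^2p}$, by the standard bound for Gaussian matrices.

For the second, note that $U$ and $V$ have condition number at most 3. Apply Lemma 1 to both diagonal blocks with $\delta=\rho/(8\lambda)$. This gives $\|\widehat h_i-h^\star\|\le\rho/(4\lambda)$, except with probability $2e^{-cK^4p}$.

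For the third, Lemma 3 gives $[\![Q_i]\!]\le C\Gamma^2/(bp)^2$, where
$$
\Gamma^2=\sum_{k=1}^b\Big\{\|E_k\|^2+\frac1M\sum_{j=1}^M\|\beta_k(j/M)\|^2\Big\}.
$$
We have $\mathrm E\Gamma^2\le Cbp$. Also, $\Gamma$ is a 1-Lipschitz function of the Gaussian vector with components $E_k$ and $M^{-1/2}\beta_k(j/M)$, whose covariance has norm at most 2. By Gaussian concentration, the third inequality fails with probability at most $e^{-cK^2p}$.

For the fourth, use
$$
\|\mathcal J_e\Sigma\mathcal J_e^\top-\mathcal J_{e'}\Sigma\mathcal J_{e'}^\top\|\le C(\|e\|+\|e'\|)\|e-e'\|
$$
and $\mathrm E\|B_k(t)-B_k(s)\|^2\le Cp|t-s|$. These give $\mathrm E\Delta_i\le CM^{-1/2}=C4^{-r}$. By Markov's inequality, the failure probability is at most $C\omega$.

Since $\eta\ge e^{-p}$, we have $T+1\le Cp\log K$. Hence, for a sufficiently large absolute constant $K\ge20$,
$$
\Pr(\Omega_T^c)\le Cp\log K\,\Big(e^{-cK^2p}+\frac{\eta}{K^2p}\Big)\le\frac\eta4 . \tag{12}
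$$

*Step 2: contraction.* Put $a_l=[\![F_l-F_l(0)]\!]$. We claim that on $\Omega_l$,
$$
a_l\le K\sqrt{pc_l},\qquad\text{and}\qquad [\![S_l]\!]\le c_l/2\ \text{ if } l\ge1. \tag{13}
$$
For $l=0$, this follows from (9), because $[\![\Sigma(\cdot)-I]\!]\le c_0/2$. Suppose it holds for $l-1$. Lemma 3 and (11) give
$$
[\![S_l]\!]\le\frac{a_{l-1}^2}{\rho^2}\cdot\frac{K^2}{bp}\le\frac{K^4\lambda^2}{\rho^2b}\,c_l\le\frac{c_l}2 .
$$
In (4), the constants $F_{l-1}(0)$ and $\sqrt{c_l}\,G_l$ do not contribute to $a_l$. By (9),
$$
a_l\le\frac{a_{l-1}}{\rho}\|\widehat h_l\|+\frac{\sqrt{c_l}}2\|G_l\|\le\frac{K\sqrt{pc_{l-1}}}{2\lambda}+\frac{K\sqrt{pc_l}}2=K\sqrt{pc_l}.
$$
This proves (13). In particular, on $\Omega_l$ all series formed up to round $l$ converge absolutely at $h^\star$.

*Step 3: Gaussian increments.* Let $\mathcal F_l$ be generated by $G_0$ and by the residuals, bridges and Gaussian matrices of rounds $1,\dots,l$. Put
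$$
\xi_0=\{(1+c_0)I-\Sigma\}^{1/2}G_0.
$$
For $l\ge1$, condition on $\mathcal F_{l-1}$. Let $\mathcal L=\mathcal L_l(h^\star)$ on $\Omega_{l-1}$, and $\mathcal L=0$ otherwise. This operator is now fixed. The Brownian motions of round $l$ and the matrix $G_l$ remain independent, with their original laws.

The map $e\mapsto\operatorname{diag}(ee^\top,e^\top e)$ is quadratic, and $\mathrm E\widehat h_l=h^\star$. By Itô's formula, the martingale
$$
N_t=\frac1{bp}\sum_{k=1}^b\int_0^t\mathcal L\,\mathcal J_{B_k(s)}\,dB_k(s)
$$
satisfies
$$
N_1=\mathcal L(\widehat h_l-h^\star),\qquad \langle N\rangle_1=\bar S_l:=\mathcal L\bar Q_l\mathcal L^\top .
$$
Define $\xi_l$ by Lemma 2 with $a=c_l$ and $G=G_l$. It is $\mathcal F_l$-measurable and has law $\mathcal N(0,c_lI)$ given $\mathcal F_{l-1}$. Hence $\xi_0,\dots,\xi_T$ are independent, and
$$
\sum_{l=0}^T\xi_l+\sqrt{c_*}\,G_*\sim\mathcal N\{0,(1+2c_0)I-\Sigma\}. \tag{14}
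$$
This is an exact, unconditional law, and $2c_0=16\rho$.

*Step 4: comparison with the output.* Work on $\Omega_T$. By (11) and (13),
$$
\|\bar S_l-S_l(h^\star)\|\le\frac{a_{l-1}^2}{\rho^2}\cdot\frac{\Delta_l}{bp}\le\omega c_l.
$$
Thus $\|\bar S_l\|\le3c_l/4$, and the martingale is not stopped early. Using (2) and (4), we obtain
$$
\xi_l=\mathcal L(\widehat h_l-h^\star)+\sqrt{c_l}\,(I-\bar S_l/c_l)^{1/2}G_l,
$$
$$
F_l(h^\star)-F_{l-1}(h^\star)=\mathcal L(\widehat h_l-h^\star)+\sqrt{c_l}\,P\{S_l(h^\star)/c_l\}G_l .
$$
The square root is 1-Lipschitz in operator norm on operators $\succeq I/4$. Together with (10) and $\|G_l\|_F\le Kp$, this shows that the two expressions differ by at most $2\omega Kp\sqrt{c_l}$ in Frobenius norm. The same bound, with $l=0$, holds for $F_0(h^\star)-\xi_0$. Moreover,
$$
\|F_T(h^\star)-F_T(0)\|_F\le\sqrt p\,a_T\le\omega Kp\sqrt{c_0}.
$$
Since $\sum_l\sqrt{c_l}\le2\sqrt{c_0}$, summing these bounds gives
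$$
\Big\|F_T(0)-\sum_{l=0}^T\xi_l\Big\|_F\le5\omega Kp\sqrt{c_0}\le\frac\eta4\sqrt{c_0}. \tag{15}
$$
Finally, $c_*\ge2c_0/3$, so
$$
d_{\rm TV}\{\mathcal N(x,c_*I),\mathcal N(y,c_*I)\}\le\|x-y\|_F/\sqrt{c_0}.
$$
Condition on $\mathcal F_T$ and apply this to the added noise $\sqrt{c_*}\,G_*$. By (12) and (15), the law of $W_0$ is within $\eta/2$ of (14). ∎

**Proof of Theorem 1:**

First let $p=q$. Condition on $A$ and $B$, and suppose the conclusion of Proposition 1 holds. In the transformed coordinates, $\|\Sigma-I\|\le4\rho$ and $\widetilde\Sigma=(1+16\rho)I$. Since
$$
\frac{1+16\rho}{1-4\rho}\le1+24\rho=1+\epsilon,
$$
the inequalities in (7) hold. They are preserved on returning to the original coordinates.

By Proposition 2, the conditional law of $W$ is within $\eta/2$ of $\mathcal N(0,\widetilde\Sigma-\Sigma)$. The statistic $X$ is independent of $(A,B,W)$. Hence the conditional law of $X+W$ is within $\eta/2$ of $\mathcal N(\mu,\widetilde\Sigma)$. Adding the failure probability of Proposition 1 proves (8).

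If $p>q$, the square residuals are independent $\mathcal{MN}(0,U,V')$ matrices, where $V'$ is positive definite with leading block $V$. Apply the preceding argument to $(U,V')$. Restriction to the first $q$ columns preserves the order $\preceq$ and does not increase total variation distance.

The number of residuals used is at most
$$
\lceil p/q\rceil\{C(L+\lambda^2/\epsilon^2)+bT\}\le C(p/q)\lambda^2L/\epsilon^2.
$$
This gives both sample size claims.

It remains to bound the computation. The terms of $F_l$ of degree at most $j$ depend only on the terms of $F_{l-1}$ of degree at most $j+1$, and on those of $\Sigma(\cdot)$ and $\Sigma(\cdot)^{1/2}$ of degree at most $j$. Hence $F_T(0)$ is unchanged by the following replacements:

- truncate the geometric series in (1) and the binomial series for $\Sigma(\cdot)^{1/2}$ after the power $T$;
- evaluate the integral defining $\partial F$ by a $(T+1)$-point quadrature rule that is exact up to degree $T$.

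All series are now polynomials. Suppose $F_{l-1}$ has an arithmetic circuit of size $s\ge p^2$. Forward and reverse differentiation give circuits of size $O(s)$ for $(h,x)\mapsto F_{l-1}'(h)x$ and $(h,y)\mapsto F_{l-1}'(h)^\top y$. The second follows from the theorem of Baur and Strassen (1983), that the gradient of a scalar circuit costs a constant multiple of its size.

Applying $\mathcal L_l$ or its adjoint therefore costs $O(Ts)$. By Horner's rule, $F_l$ has a circuit of size $CrTs+\operatorname{poly}(p,b,M)$. The final circuit has size at most $(CrT)^T\operatorname{poly}(p,b,M)$.

For $\lambda=2\sqrt L$, we have $r=O(L)$ and $T=O(L/\log L)$. Thus both $(CrT)^T$ and $M$ are $e^{O(L)}$, which is polynomial in $p/\eta$. The preliminary transformation and the simulation of the bridges on the grid also take polynomial time. ∎

**Proof of Corollary 1:**

For each $\mu$, (8) allows us to replace $\widetilde X$ by $\mu+\widetilde\Sigma^{1/2}G$ at cost $\eta$. The covariance $\widetilde\Sigma$ is independent of $(\mu,G)$. Condition on it and apply (7). ∎

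**Proof of Theorem 2:**

If $S\preceq S'$, then ${\rm Pow}(S)\ge{\rm Pow}(S')$, because an oracle can add independent $\mathcal N(0,S'-S)$ noise. This is the comparison of experiments of Blackwell (1953). For each positive definite $S$ with rational entries, choose a procedure $\mathcal R_S$ that meets the error constraint and has power at least ${\rm Pow}(S)-\eta$.

Apply Theorem 1 with $\epsilon/3$. Let $S$ be the first rational symmetric matrix, in a fixed enumeration, with $\widetilde\Sigma\preceq S\preceq(1+\epsilon/3)\widetilde\Sigma$. Add fresh $\mathcal N(0,S-\widetilde\Sigma)$ noise to $\widetilde X$, and apply $\mathcal R_S$. This procedure is measurable because $S$ takes countably many values.

In the ideal experiment on the right of (8), $S$ is independent of $\mu$, and the input to $\mathcal R_S$ has conditional law $\mathcal N(\mu,S)$. The actual error is therefore at most $\alpha+\eta$ for every $\pi\in\mathcal P$. By (7), $S\preceq(1+\epsilon)\Sigma$ with probability at least $1-\eta$. So the actual power is at least ${\rm Pow}\{(1+\epsilon)\Sigma\}-3\eta$ for every $\pi\in\mathcal Q$.

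Finally, replace the rejection set by the empty set with probability $\eta/(\alpha+\eta)$. The error becomes at most $\alpha$, and the power decreases by at most $\eta/\alpha$. ∎

The lower bounds use a standard second-moment calculation for spiked covariances (compare Onatski, Moreira and Hallin 2013).

**Lemma 4.** *Let $w$ be uniform on the unit sphere of $\mathbb R^p$. Put $U_w=I-\theta_www^\top$, where $0\le\theta_w<1$ is measurable and $\theta_w\le\theta\le1$. If $\gamma=k\theta^2/(p-1)\le1/2$, then the mixture over $w$ of $\mathcal N(0,U_w)^{\otimes k}$ is within total variation distance $\sqrt\gamma$ of $\mathcal N(0,I)^{\otimes k}$.*

*Proof.* Let $w'$ be an independent copy of $w$, and put $t=(w^\top w')^2$. Gaussian integration and the inequality $1-\theta^2t\ge(1-t)^{\theta^2}$ give
$$
1+\chi^2=\mathrm E(1-\theta_w\theta_{w'}t)^{-k/2}\le\mathrm E(1-t)^{-k\theta^2/2}.
$$
The law of $t$ is ${\rm Beta}\{1/2,(p-1)/2\}$, which is stochastically smaller than ${\rm Beta}\{1,(p-1)/2\}$. Under the latter law, the last expectation equals $1/(1-\gamma)$. Hence $\chi^2\le2\gamma$, and $d_{\rm TV}\le\sqrt{\chi^2}/2\le\sqrt\gamma$. ∎

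**Proof of Theorem 3:**

(a) Suppose the bound fails, and take $\theta_w=\theta=20\epsilon\le1/2$. The residuals consist of $\nu q$ independent columns, and $\nu q\theta^2/(p-1)\le1/16$.

Let $\mathcal E$ be the event that $\widetilde\Sigma$ has an eigenvalue at most $1-\theta/2$. Since $(1+\epsilon)(1-\theta)\le1-\theta/2$, this event has probability at least $1-\eta$ under every $U_w$. By Lemma 4, it has probability at least $1/2$ under $U=I$.

Now take $U=I$. Let $u$ be a measurably chosen unit eigenvector for the smallest eigenvalue of $\widetilde\Sigma$. Given $(\widetilde\Sigma,W)$, the variable $\langle u,\widetilde X-\mu\rangle$ is normal with variance one. Writing $\Phi$ for the standard normal distribution function, we get
$$
\Pr\{\mathcal E,\ |\langle u,\widetilde X-\mu\rangle|\le1\}\le\Pr(\mathcal E)\{2\Phi(1)-1\}.
$$
In the ideal experiment of (8), the same event has probability at least $\Pr(\mathcal E)\{2\Phi(1+\theta/4)-1\}$. The difference is at least
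$$
\frac\theta4\,\Phi'(9/8)>\frac\theta{20}=\epsilon\ge\eta,
$$
which contradicts (8).

(b) For almost every $w$, the map $\mu\mapsto w^\top\mu$ is injective on $\{0,\sqrt\gamma\}^{p\times q}$. Under covariance $\Lambda(I\otimes U_w)$, the noise in $w^\top X$ has covariance $\Lambda(1-\theta_w)I$. Choose $\theta_w<1$, measurably, so close to one that nearest-neighbour decoding of $w^\top X$ recovers each such $\mu$ with probability at least $1-\alpha$. Rejecting the decoded support has FDR at most $\alpha$ and power at least $1-\alpha$.

Now consider any procedure with FDR at most $\alpha$ for all $U$. Fix $n\mu_y+m\mu_z=0$, so that the data are equivalent to $X$ and $n+m-1$ independent centered matrices. At $\mu=0$, the probability of any rejection equals the FDR. Its average over $w$ is therefore at most $\alpha$.

Make three changes in turn:

1. Replace the mixture over $U_w$ by $U=I$.
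2. Change one entry of $\mu$ to $\sqrt\gamma$.
3. Return to the mixture over $U_w$.

The first and third changes each cost at most $\sqrt\gamma$ in total variation, by Lemma 4 with $k=(n+m)q$ and $\theta=1$. The second is a Gaussian shift of length $\sqrt\gamma$ and also costs at most $\sqrt\gamma$.

At this one-signal mean, the probability of any rejection, averaged over $w$, is thus at most $\alpha+3\sqrt\gamma$. The same bound holds for the power at some $U_w$. ∎

## References

Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. *J. R. Stat. Soc. B* 74.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.* 22.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.

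Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.

Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J. and Witten, D. (2024). Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *J. R. Stat. Soc. B* 79.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc.* 107.

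Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Ghosh, D. and Sarkar, S. K. (2026). Further results on controlling the false discovery rate in two-sided Gaussian mean testing. arXiv:2608.21267.

Guionnet, A. and Shlyakhtenko, D. (2014). Free monotone transport. *Invent. Math.* 197.

Han, X., Sarkar, S. and Zhang, S. (2021). Large-scale multiple testing for matrix-valued data under double dependency. arXiv:2106.09632.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. B* 83.

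Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. *J. Amer. Statist. Assoc.* 114.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
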